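# Fitting Ellipsoids to Random Points by Splitting the Coordinates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum trace factor analysis (MTFA) is a convex program for separating a covariance matrix into a diagonal part and a low-rank part. On random instances it succeeds when some centered ellipsoid passes through $n$ Gaussian points in $\mathbb{R}^k$. Saunderson, Parrilo and Willsky proved that such an ellipsoid exists for $n$ up to nearly $k^{6/5}$, with a failure probability exponentially small in a power of $k$.**

**We give a short, elementary proof of their theorem, including its probability bound. We split the coordinates into two halves and perturb only the off-diagonal block of the identity. The analysis then needs just the moment generating function of a squared Gaussian and a net of the sphere. It gives explicit constants and works for $n$ up to nearly $k^{4/3}$. Separately, we use two standard matrix inequalities to show that the same ellipsoid works for $n$ up to a constant times $k^2/\log^2 k$.**

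## I. Introduction

Many identification problems ask for a matrix to be separated into structured components. Convex relaxations often do this correctly on typical instances, and proving so usually means constructing a random dual certificate. The difficulty of the proof depends heavily on which certificate is chosen. This paper revisits one such problem, for which a change of certificate removes most of the analysis.

### A. Minimum trace factor analysis

A signal confined to a subspace of $\mathbb{R}^n$, observed in independent noise with uncorrelated coordinates, has covariance $X=D+L$. Here $D$ is diagonal, and the column space of $L\succeq0$ is the signal subspace. MTFA estimates the two summands by solving

$$\min_{D',L'}\ \operatorname{tr}(L')\quad\text{s.t.}\quad X=D'+L',\quad L'\succeq0,\quad D'\text{ diagonal}.$$

As in [1], we call a subspace $\mathcal U$ *recoverable by MTFA* if $(D,L)$ is the unique optimum whenever $L$ has column space $\mathcal U$.

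### B. Geometric interpretation

An *ellipsoid passes through* $v_1,\dots,v_n\in\mathbb{R}^k$ if some $Y\succeq0$, possibly singular, satisfies $v_i^TYv_i=1$ for all $i$. Recovering a uniformly random subspace of codimension $k$ is equivalent to finding an ellipsoid through $n$ independent standard Gaussian points in $\mathbb{R}^k$ [1], [2]. We write $p(n,k)$ for the probability that there is no such ellipsoid.

### C. Earlier work

Saunderson, Parrilo and Willsky [1] proved Theorem 1 below by analyzing a least squares construction. Their argument combines five probabilistic lemmas, four of which are proved in the thesis [3]. They also conjectured that the threshold is $n\sim k^2/4$.

The range of $n$ was later extended to $k^{3/2-\epsilon}$ [4], to $k^2/\operatorname{polylog}k$ [5], [6], and to $ck^2$ [7], [8], [9]. The conjecture was settled in 2026 [10], [11], [12].

The simplest of these proofs known to us are those of Tulsiani and Wu [9] and of Bandeira, Maillard, Mendelson and Paquette [8]. Both follow Kane and Diakonikolas [5] in adding a combination of the matrices $v_iv_i^T$ to the identity. To invert the resulting linear system, they import a substantial theorem on Gram matrices of heavy-tailed vectors. In [9] it is due to Adamczak, Litvak, Pajor and Tomczak-Jaegermann, and in [8] to Bartl and Mendelson. They then truncate the lengths of the points, bound the solution entrywise, and run a net argument that treats heavy and light coordinates separately. Their stated failure probabilities are $o(1)$ and polynomially small, respectively, whereas Theorem 1 requires a stretched exponential.

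### D. Our results

Our goal is a simple proof of the main result of [1].

*Theorem 1 ([1, Theorems 1 and 2]):* There are absolute constants $C,\bar c,\tilde c>0$ with the following property. If $\alpha\in(0,1/6)$ and $n\le Ck^{\frac65(1-\alpha)}$, then

$$p(n,k)\le \bar c\,n\,e^{-\tilde c k^{3\alpha}}.$$

For $k\le n$, the same quantity bounds the probability that a uniformly distributed codimension $k$ subspace of $\mathbb{R}^n$ is not recoverable by MTFA.

We deduce it from a stronger, explicit estimate.

*Theorem 2:* For all $n,k\ge1$,

$$p(n,k)\le 4n\exp\!\left(-2^{-20}\,k^2/n^{3/2}\right).$$

The proof consists of one deterministic proposition and one lemma about Gaussian quadratic forms. It uses no imported random matrix theorem, trace moment calculation, truncation, or division into heavy and light coordinates.

The next result is not needed for Theorem 1. It shows that the same construction remains easy to analyze at a nearly quadratic number of points.

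*Theorem 3:* For all $n,k\ge1$,

$$p(n,k)\le 4n\exp\!\left(-2^{-15}\,k/\sqrt n\right).$$

This covers $n\le ck^2/\log^2k$, compared with $ck^2/\log^4k$ in [5]. We do not recover the quadratic ranges of [7]–[12].

To our knowledge, the use of an off-diagonal block in this problem is new. The other ingredients have precedents. Perturbing the identity comes from [5], [6]. Measuring the leading term of the solution in $\ell_\infty$ and the remainder in $\ell_2$ comes from [1]. Our lemma is a crude form of the masked covariance estimates in [13], [14]. Khanna and Murthy [15] study the Hadamard product that arises here, by related quadratic form estimates, to obtain restricted isometry bounds.

### E. Outline

Section II passes from ellipsoids to MTFA. Section III describes the construction, and Section IV proves Theorems 1 and 2. Section V proves Theorem 3.

## II. Relating MTFA and ellipsoid fitting

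We need one direction of the equivalence in [2], and include its proof for completeness.

*Proposition 1:* If an ellipsoid passes through the rows of an $n\times k$ matrix $V$, then $\ker V^T$ is recoverable by MTFA.

*Proof:* Let $Y$ define the ellipsoid, and let $L\succeq0$ have column space $\ker V^T$. The matrix $W=VYV^T$ is positive semidefinite, has unit diagonal, and satisfies $WL=0$. For any feasible $(D',L')$ the difference $L'-L$ is diagonal, so

$$\operatorname{tr}(L')-\operatorname{tr}(L)=\operatorname{tr}(W(L'-L))=\operatorname{tr}(WL')\ge0.$$

Equality forces $WL'=0$, and hence $W(L'-L)=0$. This product has the same diagonal as $L'-L$, so $L'=L$. ∎

When $V$ is standard Gaussian and $k\le n$, the subspace $\ker V^T$ is uniformly distributed of codimension $k$. It therefore suffices to bound $p(n,k)$.

## III. Constructing ellipsoids

For a matrix $M$, let $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$ denote the spectral norm, the Frobenius norm and the largest absolute entry. We write $\langle M,N\rangle=\operatorname{tr}(M^TN)$, and $M\circ N$ for the entrywise (Hadamard) product.

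### A. Splitting the coordinates

Suppose $n>k\ge2$, and put

$$m=\lfloor k/2\rfloor,\qquad \rho=n/m\ge1.$$

Let $a_i\in\mathbb{R}^m$ consist of the first $m$ coordinates of $v_i/\sqrt m$, and let $b_i\in\mathbb{R}^m$ consist of the next $m$. Let $A$ and $B$ be the $n\times m$ matrices with rows $a_i^T$ and $b_i^T$, and define

$$P=AA^T,\qquad Q=BB^T,\qquad G=P\circ Q.$$

For Gaussian points, $A$ and $B$ are independent and have i.i.d. $N(0,1/m)$ entries.

We look for an ellipsoid of the form

$$Y=\frac1{2m}\begin{bmatrix}I&Z\\ Z^T&I\end{bmatrix},$$

with a zero row and column appended if $k$ is odd. This matrix is positive semidefinite when $\|Z\|\le1$. The equations $v_i^TYv_i=1$ become

$$a_i^TZb_i=r_i,\qquad\text{where } r_i=1-\tfrac12(P_{ii}+Q_{ii}).\tag{1}$$

### B. The least squares choice of the block

For $x\in\mathbb{R}^n$ define

$$\mathcal T(x)=\sum_{l=1}^n x_l\,a_lb_l^T=A^T\operatorname{diag}(x)B.$$

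Then $a_i^T\mathcal T(x)b_i=(Gx)_i$. So if $G$ is invertible, (1) is solved by

$$Z=\mathcal T(G^{-1}r).\tag{2}$$

We have two ways to bound the norm of $\mathcal T(x)$:

$$\|\mathcal T(x)\|\le\|P\|^{1/2}\|Q\|^{1/2}\|x\|_\infty,\qquad \|\mathcal T(x)\|\le\|G\|^{1/2}\|x\|_2.\tag{3}$$

The first follows from the product formula for $\mathcal T(x)$, and the second from $\|\mathcal T(x)\|_F^2=x^TGx$.

## IV. Analysis of random ellipsoid fitting

### A. Why the splitting helps

The construction in [5], [8], [9] requires inverting the matrix with entries $(u_i^Tu_l)^2$, where $u_i=v_i/\|v_i\|_2$. A direct union bound over a net in $\mathbb{R}^n$ needs deviation probabilities exponentially small in $n$. However, a single off-diagonal entry exceeds $1/2$ with probability at least $e^{-O(k)}$, which is far too large when $n\gg k$.

For $G=P\circ Q$ we can reveal the two factors in turn. We first use $A$ to make every entry of $P-I$ small, at the cost of a union bound over only $n^2$ entries. Given $A$, each quantity $y^TGy$ is a quadratic form in the Gaussian matrix $B$. Its off-diagonal part has such small coefficients that a direct net argument succeeds.

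### B. A deterministic condition

*Proposition 2:* Let $\mu>0$ satisfy $\rho\mu\le1/64$ and $\rho\mu^2\sqrt n\le1/160$. Suppose that

- (a) $\|P-I\|_{\max}\le\mu$ and $\|Q-I\|_{\max}\le\mu$;
- (b) $\|P-I\|\le30\rho$ and $\|Q-I\|\le30\rho$;
- (c) $\|(P-I)\circ(Q-I)\|\le30\rho\mu$.

Then an ellipsoid passes through $v_1,\dots,v_n$.

*Proof:* Write

$$\Delta=G-I=(P-I)\circ(Q-I)+I\circ(P-I)+I\circ(Q-I).$$

The last two terms are diagonal, so (a) and (c) give $\|\Delta\|\le32\rho\mu\le1/2$. Thus $G$ is invertible. By (a) we have $\|r\|_\infty\le\mu$, so $x=G^{-1}r$ satisfies $\|x\|_2\le2\mu\sqrt n$.

Now $x=r-\Delta x$. Apply the first bound in (3) to $r$, using (b), and the second to $\Delta x$. This gives

$$\|Z\|\le31\rho\mu+\sqrt{3/2}\cdot32\rho\mu\cdot2\mu\sqrt n\le31\rho\mu+80\rho\mu^2\sqrt n<1.$$

Hence $Y\succeq0$. ∎

### C. Proofs of Theorems 1 and 2

One lemma supplies all three hypotheses. Its proof uses the standard fact that there is a set $\mathcal N$ of at most $9^n$ unit vectors in $\mathbb{R}^n$, a $1/4$-net, such that $\|M\|\le2\max_{y\in\mathcal N}|y^TMy|$ for every symmetric $M$ [16, Lemmas 5.2 and 5.4].

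*Lemma 1:* Let $0<\mu\le1$, and let $M$ be a fixed symmetric $n\times n$ matrix. Then

$$\Pr\big[\|Q-I\|_{\max}>\mu\big]\le2n^2e^{-m\mu^2/8},\tag{4}$$

$$\Pr\big[\|M\circ(Q-I)\|>30\rho\|M\|_{\max}\big]\le2e^{-n}.\tag{5}$$

The same bounds hold for $P$, which has the same distribution as $Q$.

*Proof:* Let $H$ be symmetric with $\|H\|_F\le1$, and let $\lambda_1,\dots,\lambda_n$ be its eigenvalues. By rotation invariance of the columns of $B$, the variable $m\langle H,Q-I\rangle$ is distributed as

$$\sum_{j=1}^m\sum_{i=1}^n\lambda_i(g_{ij}^2-1),$$

where the $g_{ij}$ are independent standard Gaussians. For $|s|\le1/4$,

$$\mathbb E\,e^{s(g_{ij}^2-1)}=e^{-s}(1-2s)^{-1/2}\le e^{2s^2}.$$

Since $\sum_i\lambda_i^2\le1$, Markov's inequality gives

$$\Pr\big[|\langle H,Q-I\rangle|>u\big]\le2e^{m(2\theta^2-\theta u)}\qquad\text{for }0\le\theta\le1/4.\tag{6}$$

For (4), take $H=(e_ie_l^T+e_le_i^T)/2$, $u=\mu$ and $\theta=\mu/4$, and sum over $i$ and $l$.

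For (5), we may assume $\|M\|_{\max}=1$. For a unit vector $y$, the matrix $H=M\circ(yy^T)$ satisfies

$$\|H\|_F\le1,\qquad\langle H,Q-I\rangle=y^T\big(M\circ(Q-I)\big)y.$$

Take $u=15\rho$ and $\theta=1/4$ in (6), and sum over $y\in\mathcal N$. As $m\le n$, the total is at most $2\cdot9^ne^{m/8-15n/4}\le2e^{-n}$. ∎

*Proof of Theorem 2:* If $n\le k$, the matrix with rows $v_i^T$ almost surely has a right inverse $R$, and $Y=RR^T$ fits the points. If $n>m^2$, then $k\le2m+1\le3\sqrt n$ and the claimed bound exceeds one. So assume $k<n\le m^2$.

Choose $\mu^2=2^{-12}m/n^{3/2}$. Then

$$\rho\mu=\tfrac1{64}(n/m^2)^{1/4}\le\tfrac1{64},\qquad\rho\mu^2\sqrt n=2^{-12},$$

as Proposition 2 requires.

For hypothesis (a), apply (4) to $P$ and $Q$. For (b), apply (5) to $P$ and $Q$ with $M$ the all-ones matrix. For (c), condition on $A$, apply (5) to $Q$ with $M=P-I$, and use (a). With $\tau=m\mu^2/8=2^{-15}m^2/n^{3/2}\le n$, we obtain

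$$p(n,k)\le4n^2e^{-\tau}+6e^{-n}\le10n^2e^{-\tau}.$$

A probability is at most its square root, so $p(n,k)\le4ne^{-\tau/2}$. Finally, $m\ge k/3$ gives $\tau/2\ge2^{-20}k^2/n^{3/2}$. ∎

*Proof of Theorem 1:* Fix any $C>0$. If $n\le Ck^{\frac65(1-\alpha)}$ and $\alpha<1/6$, then

$$k^2/n^{3/2}\ge C^{-3/2}k^{(1+9\alpha)/5}\ge C^{-3/2}k^{3\alpha}.$$

Theorem 2 gives the bound on $p(n,k)$ with $\bar c=4$ and $\tilde c=2^{-20}C^{-3/2}$. Proposition 1 gives the statement about MTFA. ∎

## V. A nearly quadratic number of points

We now analyze the same matrix (2) using two general inequalities, both of which can be found in [17].

The first is the Golden–Thompson inequality: $\operatorname{tr}e^{M+N}\le\operatorname{tr}(e^Me^N)$ for symmetric $M$ and $N$.

The second is [17, Theorem 4.1.1]. Let $C_i$ be fixed $m\times m$ matrices with $\|\sum_iC_iC_i^T\|\le\sigma^2$ and $\|\sum_iC_i^TC_i\|\le\sigma^2$. If the $s_i$ are independent uniform signs, then

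$$\Pr\Big[\big\|\textstyle\sum_is_iC_i\big\|\ge1\Big]\le2m\,e^{-1/(2\sigma^2)}.\tag{7}$$

### A. Invertibility

Given $A$, the matrix $G$ is a sum of independent positive semidefinite matrices, so the method of Ahlswede and Winter [18] applies. Similar Hadamard products are treated by matrix Chernoff bounds in the study of neural networks [19].

*Lemma 2:* Fix $A$ such that $\|P\|\le31\rho$ and $1/2\le P_{ii}\le3/2$ for all $i$. Then

$$\Pr[\lambda_{\min}(G)<1/4]\le n\,e^{-m/(4480\rho)}.$$

*Proof:* We have $mG=\sum_{j=1}^mW_j$, where $W_j=\operatorname{diag}(g_j)P\operatorname{diag}(g_j)\succeq0$ and the $g_j$ are the columns of $\sqrt mB$. The mean is $\mathbb EW_j=I\circ P\succeq I/2$. The matrix $\mathbb EW_j^2$ is diagonal, with entries

$$(P^2)_{ii}+2P_{ii}^2\le3\|P\|P_{ii}\le140\rho.$$

Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, it follows that $\mathbb Ee^{-\theta W_j}\preceq e^{-\theta/2+70\rho\theta^2}I$ for $\theta>0$. Removing the summands one at a time by Golden–Thompson and independence, we get

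$$\Pr[\lambda_{\min}(G)<1/4]\le e^{\theta m/4}\,\mathbb E\operatorname{tr}e^{-\theta mG}\le n\,e^{m(-\theta/4+70\rho\theta^2)}.$$

Take $\theta=1/(560\rho)$. ∎

### B. Proof of Theorem 3

As before, we may assume $k<n\le m^2$. Put $\mu=n^{-1/4}/2$ and $\tau=m/\sqrt n$, so that $1\le\tau\le n$. Let $\mathcal E$ be the event that $G\succeq I/4$ and that conditions (a) and (b) of Proposition 2 hold with this $\mu$. Lemmas 1 and 2 give

$$\Pr[\mathcal E^c]\le4n^2e^{-\tau/32}+4e^{-n}+ne^{-\tau^2/4480}.$$

Like [5], we use randomness that remains after the Gram matrix has been controlled. There it comes from the lengths of the points, and here from signs. Replace $B$ by $SB$, where $S=\operatorname{diag}(s)$ has independent uniform signs. This preserves the distribution of $(A,B)$. It replaces $Q$ by $SQS$ and $G$ by $SGS$, and leaves $r$ and $\mathcal E$ unchanged. The matrix (2) becomes

$$A^T\operatorname{diag}(SG^{-1}Sr)\,SB=\mathcal T(G^{-1}Sr)=\sum_is_ir_iZ_i,\qquad Z_i=\mathcal T(G^{-1}e_i).$$

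Fix $(A,B)$ in $\mathcal E$. For every unit vector $w$,

$$\sum_i\|Z_i^Tw\|_2^2=\|B^T\operatorname{diag}(Aw)G^{-1}\|_F^2\le16\sum_lQ_{ll}(Aw)_l^2\le744\rho.$$

Exchanging $A$ and $B$ gives the same bound for $\sum_i\|Z_iw\|_2^2$. Hence (7) applies to $C_i=r_iZ_i$ with $\sigma^2=744\rho\mu^2=186/\tau$. Therefore

$$p(n,k)\le\Pr[\mathcal E^c]+2me^{-\tau/372}\le11n^2e^{-\tau/4480}.$$

Taking a square root as before and using $m\ge k/3$ proves the theorem. ∎

## VI. Conclusion

Confining the perturbation to an off-diagonal block turns ellipsoid fitting into a bilinear problem in two independent Gaussian matrices. After conditioning on one of them, the theorem of Saunderson, Parrilo and Willsky follows from a scalar tail bound and a net. It would be interesting to know whether this construction can be shown to fit $ck^2$ points by an equally short argument.
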